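# Sparsity of the Multivariate Nonparametric MLE via Second-Order Perturbations of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonparametric maximum likelihood estimator (NPMLE) of a Gaussian location mixture from $n$ samples in $\mathbb R^d$. For $d=1$ and a subgaussian mixing distribution, Polyanskiy and Wu proved that this unpenalized estimator has only $O(\log n)$ atoms, and they posed the multivariate case as an open problem. We resolve it. In every fixed dimension, the exact NPMLE is almost surely unique and has $O((\log n\,\log\log n)^d)$ atoms, both in expectation and with high probability. The exponent $d$ is optimal: for a Gaussian mixing distribution, the estimator has $\Omega((\log n)^d)$ atoms. The proof treats the maximized likelihood as a convex function of the data. Many atoms force its Hessian to have a large determinant, and a change of variables shows that large determinants are improbable.

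## I. Introduction

Gaussian mixtures with an unspecified mixing distribution are a basic model for clustering, density estimation and empirical Bayes denoising [1]–[4]. The NPMLE fits this model by maximizing the likelihood over all mixing distributions, with no penalty and no limit on the number of components. This paper asks how many components it selects.

Convex geometry guarantees a maximizer with at most $n$ atoms [2]. On the real line much more is true. The maximizer is unique [6], and it has $O(\log n)$ atoms with high probability when the true mixing distribution is subgaussian [5]. Polyanskiy and Wu called this *self-regularization* and asked whether it persists for $d\ge2$ [5]. To our knowledge, no general bound better than $n$ has been proved for the exact multivariate estimator.

The univariate proofs count zeros of functions of one variable, and they apply to every data set. In higher dimensions, the corresponding deterministic statements are false. The maximizer need not be unique [7], and data in a fixed bounded set can require arbitrarily many atoms [8]. A proof must therefore use the randomness of the sample.

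We use it by moving the sample points. Each atom supplies a direction in which the fit can respond to such a move, and these responses add curvature to the maximized likelihood. Our contributions are to:

1. prove that the NPMLE is unique for Lebesgue-almost every data set (Theorem 1, Sec. III);
2. bound the number of atoms deterministically in terms of the added curvature (Theorem 2, Sec. IV);
3. control this curvature for a random sample, which gives $O((\log n\,\log\log n)^d)$ atoms (Theorem 3 and Corollary 4, Sec. V-A);
4. prove a lower bound of order $(\log n)^d$ (Theorem 5, Sec. V-B).

**Additional Context.** The closest result is due to H. Jiang [9], who uses an effective-dimension argument to prove polylogarithmic sparsity and uniqueness after the likelihood has been *randomly reweighted*. Our results concern the ordinary likelihood. Polyanskiy and Sellke [8] study generic properties of the univariate NPMLE under random data.

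Several ideas below come from other settings. Meyer and Woodroofe [10] measure the dimension of a constrained fit by its sensitivity to the data. The change of variables in Lemma 3 is standard in optimal transport [11], and Lemma 2 iterates Rota's renorming [12]. Lemma 4 uses van de Geer's bounded transform of the likelihood ratio [13], barycentric spanners [14], and a derivative estimate in the spirit of [3], [4]. The lower bound adapts the trigonometric moment method of [15].

## II. Problem Formulation

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The closed centered ball of radius $r$ is $B_r$, and $\mathcal P_r$ is the set of probability measures on it. Singular values $s_j$ and eigenvalues $\lambda_j$ are listed in decreasing order. Unless stated otherwise, $C$ is a constant that depends only on $d$ and may change from line to line.

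Let $\varphi$ be the standard normal density on $\mathbb R^d$. For a finite signed measure $\nu$, define
$$F_\nu(x)=\int e^{\theta\cdot x-|\theta|^2/2}\,d\nu(\theta).$$
The mixture with mixing distribution $\mu$ has density $f_\mu=\varphi F_\mu$. Given data $\mathbf x=(x_1,\dots,x_n)\in\mathbb R^{nd}$, an NPMLE is any maximizer $\hat\mu$ in
$$G(\mathbf x)=\max_\mu\ \sum_{i=1}^n\log F_\mu(x_i),\tag{1}$$
where $\mu$ ranges over all probability measures on $\mathbb R^d$. We write $\hat F=F_{\hat\mu}$ and let $k$ be the size of the support of $\hat\mu$.

Projecting an exterior point onto the convex hull of the data moves it strictly closer to every $x_i$. Hence every maximizer is supported on this hull, and one exists by weak compactness. Differentiating the objective along the segment from $\hat\mu$ to any $\mu$ gives
$$\sum_{i=1}^n F_\mu(x_i)/\hat F(x_i)\le n.\tag{2}$$

The functions $m_\mu=\nabla\log F_\mu$ and $\Sigma_\mu=\nabla^2\log F_\mu$ are the posterior mean and covariance of $\theta$ under the prior $\mu$. For $\mu\in\mathcal P_r$ they satisfy, on all of $\mathbb R^d$,
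$$|m_\mu|\le r,\qquad \Sigma_\mu\succeq0,\qquad \operatorname{tr}\Sigma_\mu\le r^2.\tag{3}$$

**Example 1** (Empirical Bayes denoising). If $x_i$ is an unknown vector plus standard Gaussian noise, the empirical Bayes estimate of that vector is $m_{\hat\mu}(x_i)$ [3], [4]. Storing this rule, or evaluating it at one point, costs $O(kd)$.

### A. Curvature of the Maximized Likelihood

The function $G$ is a finite supremum of convex functions, so it is convex. Alexandrov's theorem [16] states that a finite convex function on a Euclidean space has a second-order Taylor expansion at Lebesgue-almost every point. We call $\mathbf x$ *regular* if $G$ has such an expansion there, and write $\nabla G$ and $\nabla^2G$ for its coefficients.

For a regular $\mathbf x$ and an NPMLE $\hat\mu$, define the *excess Hessian*
$$\Gamma=\nabla^2G(\mathbf x)-\operatorname{diag}\big(\Sigma_{\hat\mu}(x_1),\dots,\Sigma_{\hat\mu}(x_n)\big)\in\mathbb R^{nd\times nd}.\tag{4}$$
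The subtracted matrix is the Hessian of the objective with $\hat\mu$ held fixed. Thus $\Gamma$ is the curvature caused by refitting.

## III. Second-Order Perturbation of the Data

Moving the data and reweighting $\hat\mu$ at the same time gives the following inequality, proved in Appendix A.

**Lemma 1.** *Let $\mathbf x$ be regular and let $\hat\mu$ be any NPMLE. Then $\nabla G(\mathbf x)=(m_{\hat\mu}(x_i))_{i\le n}$ and $\Gamma\succeq0$. For every $b\in L^\infty(\hat\mu)$, the function $h=F_{b\hat\mu}/\hat F$ satisfies*
$$\Big(\sum_i v_i\cdot\nabla h(x_i)\Big)^2\le(\mathbf v^\top\Gamma\mathbf v)\sum_i h(x_i)^2\qquad\text{for all }\mathbf v\in\mathbb R^{nd}.\tag{5}$$

So the values of $h$ on the sample control its gradients on the sample. This control can be iterated, because the functions $F_{b\hat\mu}$ are closed under differentiation:
$$\partial_aF_{b\hat\mu}=F_{\theta_ab\hat\mu},\qquad a=1,\dots,d.\tag{6}$$

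**Theorem 1.** *At every regular $\mathbf x$, and hence for almost every data set, the NPMLE is unique and has at most $n$ atoms. Moreover, the map $b\mapsto(F_{b\hat\mu}(x_i))_{i\le n}$ is injective on $L^\infty(\hat\mu)$.*

*Proof.* Let $\hat\mu$ be any NPMLE, and suppose $F_{b\hat\mu}$ vanishes at every $x_i$. By (5), so does $\nabla h$, and therefore so does $\nabla F_{b\hat\mu}$. The support of $\hat\mu$ is compact, so $\theta_ab\in L^\infty(\hat\mu)$, and (6) lets us repeat the argument.

By induction, all derivatives of the entire function $F_{b\hat\mu}$ vanish at $x_1$, so it is identically zero. On imaginary arguments it is the Fourier transform of $e^{-|\theta|^2/2}b\hat\mu$. Hence $b=0$ in $L^\infty(\hat\mu)$, which proves injectivity. It follows that $\dim L^\infty(\hat\mu)\le n$, so the support has at most $n$ points.

Now let $\mu_1,\mu_2$ be maximizers. Strict concavity of the logarithm gives $F_{\mu_1}(x_i)=F_{\mu_2}(x_i)$ for all $i$. Their average $\hat\mu$ is also a maximizer, and $\mu_1-\mu_2=b\hat\mu$ with $|b|\le2$. Injectivity gives $\mu_1=\mu_2$. ∎

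Where it is unique, $\hat\mu$ depends weakly continuously on the data, by compactness. Support size is lower semicontinuous, so $k$ is measurable.

## IV. Counting Atoms via Commuting Derivatives

We now make the preceding argument quantitative. The partial derivatives act as commuting operators on the $k$-dimensional space of functions $F_{b\hat\mu}$, and Lemma 1 bounds their singular values. The next lemma, proved in Appendix B, shows that a few large singular values affect only a few dimensions, even under repeated differentiation.

**Lemma 2.** *Let $A_1,\dots,A_d$ be commuting operators on a finite-dimensional inner product space $E$. Let $L>0$, $S\ge0$ and $\beta\ge1$. Suppose each $A_a$ has spectral radius at most $L$ and satisfies*
$$s_1(A_a)\le e^\beta L,\qquad\prod_{j\le J}s_j(A_a)\le e^SL^J\quad\text{for all }J\le\dim E.\tag{7}$$
*Then there is a subspace $U$ of codimension at most $2(2\beta)^{d-1}S$ such that, for every $u\in U$ and every multi-index $\alpha$,*
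$$\|A_1^{\alpha_1}\cdots A_d^{\alpha_d}u\|\le2^{d/2}(4^dL)^{\alpha_1+\dots+\alpha_d}\|u\|.\tag{8}$$

**Theorem 2.** *Let $\mathbf x$ be regular with all $x_i\in B_r$, where $r\ge1$. For any $\ell\ge r$, set*
$$S=\log\det(I+\Gamma/\ell^2),\qquad\beta=1+\log\big(1+\lambda_1(\Gamma)/\ell^2\big).$$
*Then*
$$k\le C\big[(r\ell+\log n)^d+S\beta^{d-1}\big].\tag{9}$$

*Proof.* Let $E$ be the span of the functions $x\mapsto e^{\theta\cdot x}$, where $\theta$ ranges over the atoms of $\hat\mu$. By Theorem 1, $\dim E=k$, and
$$\|u\|^2=\sum_i u(x_i)^2/\hat F(x_i)^2$$
is an inner product norm on $E$. The operators $A_a=\partial_a$ commute. Their eigenvalues are coordinates of atoms, so their spectral radii are at most $r$.

Define $T:E\to\mathbb R^{nd}$ by $Tu=(\nabla(u/\hat F)(x_i))_{i\le n}$. Inequality (5) says that $TT^*\preceq\Gamma$, so $s_j(T)^2\le\lambda_j(\Gamma)$. We also have
$$\frac{\partial_au}{\hat F}=\partial_a\Big(\frac u{\hat F}\Big)+(m_{\hat\mu})_a\frac u{\hat F},$$
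so (3) gives $\|A_au\|\le|Tu|+r\|u\|$. By the min-max principle,
$$s_j(A_a)\le r+\sqrt{\lambda_j(\Gamma)}\le\sqrt2\,\ell\,\big(1+\lambda_j(\Gamma)/\ell^2\big)^{1/2}.$$
Thus (7) holds with $L=\sqrt2\,\ell$. Let $U$ be the subspace from Lemma 2. It remains to bound $\dim U$.

Suppose that $u\in U$ has norm one and that all its derivatives of order less than $p$ vanish at $x_1$. By (8), each derivative of order $j$ at $x_1$ has absolute value at most $2^{d/2}(4^dL)^j\hat F(x_1)$. Put $y=2\sqrt d\,r\,4^dL$. Since $\|x_i-x_1\|_1\le2\sqrt d\,r$, the Taylor series of $u$ gives
$$|u(x_i)|\le2^{d/2}\hat F(x_1)\sum_{j\ge p}\frac{y^j}{j!}\le2^{d/2}\hat F(x_1)\,e^{ey-p}.$$
By (3), $\hat F(x_1)/\hat F(x_i)\le e^{2r^2}$. Therefore
$$1=\|u\|\le\sqrt n\,2^{d/2}e^{2r^2+ey-p}.$$
This fails for some integer $p\le C(r\ell+\log n)$. For that $p$, an element of $U$ is determined by its derivatives of order less than $p$ at $x_1$, so $\dim U\le p^d$. Adding the codimension of $U$ proves (9). ∎

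## V. Sparsity Analysis

We now take the data to be random. The following conditions will be used.

**Assumption 1.** The points $X_1,\dots,X_n$ are independent with density $f_\star=f_{\mu_\star}$.

**Assumption 2.** The mixing distribution $\mu_\star$ is supported on $B_R$.

**Assumption 3.** For some $s>0$ and all $y>0$, $\mu_\star(|\theta|>y)\le2e^{-y^2/(2s^2)}$.

Under Assumption 1, the sample $\mathbf X$ is almost surely regular. We work under Assumption 2, keeping the dependence on $R$ explicit, and then pass to Assumption 3 by truncation. Assumption 3 is the subgaussian condition considered in [5].

### A. Upper Bound on the Number of Atoms

Under Assumptions 1 and 2, fix $\delta\in(0,1)$ and set
$$r=R+\sqrt d+3+2\sqrt{\log(n/\delta)},\qquad\kappa=r\log r,\qquad N=r^{2d}\log r,\qquad t_0=c/\kappa^2.\tag{10}$$
The constant $c\in(0,1/2]$ depends only on $d$ and is chosen in Appendix D. Gaussian concentration gives $\mathbb P(|X_1|>r)\le(\delta/n)^2$. Note also that $\kappa\ge r$ and $\log(4n/\delta)\le r^2\le N$.

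Write $F_\star=F_{\mu_\star}$. For $\mu\in\mathcal P_r$, let $\psi_\mu=\log(F_\mu/F_\star)$ and define
$$\mathcal L\psi_\mu=\Delta\psi_\mu+\nabla\log f_\star\cdot\nabla\psi_\mu,\qquad Q_\mu=|\nabla^2\psi_\mu|^2+|\nabla\psi_\mu|^2,$$
$$g_\mu=\frac{F_\mu-F_\star}{F_\mu+F_\star},\qquad\tau_\mu^2=\int\frac{(f_\mu-f_\star)^2}{f_\mu+f_\star}\le2.$$
For $y\ge0$ we have $(1-y)/(1+y)\ge(1-y)/2$. Taking $y=F_\star/\hat F$ and using (2) gives
$$\sum_i g_{\hat\mu}(X_i)\ge0.\tag{11}$$

The first of the next two lemmas bounds the determinant in Theorem 2 by an empirical sum. The second bounds that sum uniformly over mixing distributions. Their proofs are in Appendices C and D.

**Lemma 3.** *Fix $t\in(0,t_0]$. Outside an event of probability at most $\delta$, if all $X_i\in B_r$, then*
$$\log\det(I+t\Gamma/2)\le\log(1/\delta)+\sum_i\big(-t\mathcal L\psi_{\hat\mu}+t^2Q_{\hat\mu}\big)(X_i).$$

**Lemma 4.** *Fix $t\in[0,t_0]$ and let $Z_\mu=g_\mu-t\mathcal L\psi_\mu+t^2Q_\mu$. With probability at least $1-2\delta$, all $X_i\in B_r$ and*
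$$\sum_iZ_\mu(X_i)\le CN-n\tau_\mu^2/8\qquad\text{for all }\mu\in\mathcal P_r.$$

**Theorem 3.** *Under Assumptions 1 and 2, with probability at least $1-4\delta$,*
$$k\le C\,r^{2d}\,(\log r)\,\big(\log(r/\delta)\big)^{d-1}.\tag{12}$$

*Proof.* Apply Lemma 4 with $t=t_0$, and apply Lemma 3 with both $t=t_0$ and $t=t_0/N$. All three conclusions hold with probability at least $1-4\delta$. On this event the data lie in $B_r$, so $\hat\mu\in\mathcal P_r$. For $t\le t_0$, nonnegativity of $Q_{\hat\mu}$ and (11) give
$$\sum_i\big(-t\mathcal L\psi_{\hat\mu}+t^2Q_{\hat\mu}\big)(X_i)\le\frac t{t_0}\sum_i\big(g_{\hat\mu}-t_0\mathcal L\psi_{\hat\mu}+t_0^2Q_{\hat\mu}\big)(X_i)\le\frac t{t_0}\,CN.$$

Take $\ell^2=2/t_0$ in Theorem 2, so that $r\le\ell\le Cr\log r$. The choice $t=t_0$ gives $S\le CN$. The choice $t=t_0/N$ gives
$$\log\Big(1+\frac{\lambda_1(\Gamma)}{N\ell^2}\Big)\le C+\log(1/\delta).$$
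Hence $\beta\le C+\log(N/\delta)\le C\log(r/\delta)$. Substituting these bounds into (9) yields
$$k\le C(r^2\log r)^d+CN\big(\log(r/\delta)\big)^{d-1},$$
which implies (12). ∎

**Corollary 4.** *Under Assumptions 1 and 3, let $n\ge3$, $a\ge1$ and $n^{-a}\le\delta<1$. With probability at least $1-\delta$,*
$$k\le C_{d,s,a}\,(\log n)^d\,(\log\log n)\Big(\log\frac{\log n}{\delta}\Big)^{d-1}.\tag{13}$$
*Moreover, $\mathbb E\,k\le C_{d,s}(\log n\,\log\log n)^d$.*

*Proof.* Let $\delta'=\delta/5$ and $R=s\sqrt{2\log(2n/\delta')}$. Then $\mu_\star(B_R^c)\le\delta'/n$, so conditioning $\mu_\star$ on $B_R$ changes the law of the sample by at most $\delta'$ in total variation. Apply Theorem 3 to the conditioned distribution with parameter $\delta'$. Since $r^2\le C_{d,s,a}\log n$, this gives (13).

For the expectation, integrate the quantile bound (13) over $\delta\in[1/n,1)$, and use $k\le n$ for $\delta<1/n$. ∎

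In particular, for any fixed $a$, the NPMLE has $O((\log n\,\log\log n)^d)$ atoms with probability at least $1-(\log n)^{-a}$. With probability at least $1-n^{-a}$, it has $O((\log n)^{2d-1}\log\log n)$ atoms.

### B. Optimality of the Exponent

**Theorem 5.** *Under Assumption 1 with $\mu_\star=\mathcal N(0,I_d)$, for all sufficiently large $n$, with probability at least $1-3/n$,*
$$k\ge\Big\lfloor\frac{\log n}{21d}\Big\rfloor^d.$$

*Proof.* Condition $\mu_\star$ on a ball of radius $O(\sqrt{\log n})$ whose complement has mass at most $n^{-2}$. For the conditioned model, Lemma 4 with $t=0$ and $\delta=1/n$, together with (11), gives $\tau_{\hat\mu}^2\le CN/n$. By Cauchy–Schwarz, the corresponding $L^1$ distance is at most $\sqrt2\,\tau_{\hat\mu}$. Undoing the conditioning costs $1/n$ in probability and $2n^{-2}$ in $L^1$ distance. So, for large $n$, with probability at least $1-3/n$,
$$\|f_{\hat\mu}-f_\star\|_1\le n^{-1/3}.$$

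Let $q=\lfloor\log n/(21d)\rfloor\ge1$, and let $\xi_j=j/\sqrt q$ for $j\in\{1,\dots,q\}^d$. Define the Hermitian matrix
$$M(\mu)_{jl}=\int e^{\mathrm i(\xi_j-\xi_l)\cdot\theta}\,d\mu(\theta).$$
The rank of $M(\hat\mu)$ is at most $k$.

The functions $e^{\mathrm i\xi_j\cdot\theta}$ are orthogonal on the cube $[-\pi\sqrt q,\pi\sqrt q]^d$. Bounding the Gaussian density from below on this cube gives
$$\lambda_{\min}(M(\mu_\star))\ge(2\pi\sqrt q)^d(2\pi)^{-d/2}e^{-\pi^2dq/2}\ge e^{-5dq}.$$

The Fourier transform of $f_\mu$ at $\xi$ is $e^{-|\xi|^2/2}$ times that of $\mu$, and $|\xi_j-\xi_l|^2\le dq$. Hence every entry of $M(\hat\mu)-M(\mu_\star)$ has modulus at most $e^{dq/2}n^{-1/3}$. The operator norm of this difference is then at most
$$q^de^{dq/2}e^{-7dq}<e^{-5dq}.$$
So $M(\hat\mu)$ has full rank $q^d$. ∎

## VI. Conclusion

The exact Gaussian NPMLE is almost surely unique and self-regularizing in every fixed dimension. In the worst case over a subgaussian class containing the standard Gaussian, its expected number of atoms is $(\log n)^{d+o(1)}$. Our upper and lower bounds differ by a factor $(\log\log n)^d$. This factor is unnecessary when $d=1$ [5], and we have not determined whether it can be removed when $d\ge2$. The sparsity bound also assumes a correctly specified model, whereas Theorems 1 and 2 do not.

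## Appendix A: Proof of Lemma 1

Let $\bar b=\int b\,d\hat\mu$. For small $\varepsilon$ of either sign, $(1+\varepsilon b)\hat\mu/(1+\varepsilon\bar b)$ is a probability measure. Using it in (1), together with $\log(1+\varepsilon\bar b)\le\varepsilon\bar b$, gives
$$G(\mathbf x+\varepsilon\mathbf v)\ge\sum_i\log\hat F(x_i+\varepsilon v_i)+\sum_i\log\big(1+\varepsilon h(x_i+\varepsilon v_i)\big)-n\varepsilon\bar b,$$
with equality at $\varepsilon=0$.

Both sides have second-order expansions in $\varepsilon$, so their first-order coefficients must agree. Taking $b=0$ identifies $\nabla G$. Comparing the second-order coefficients gives
$$\mathbf v^\top\Gamma\mathbf v\ge2\sum_iv_i\cdot\nabla h(x_i)-\sum_ih(x_i)^2.$$
Taking $b=0$ shows that $\Gamma\succeq0$. Replacing $b$ by $yb$ gives a quadratic inequality valid for all real $y$, and its discriminant condition is (5). ∎

## Appendix B: Proof of Lemma 2

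We use Horn's inequality [17, Thm. 3.3.4]: for square matrices $M,M'$ and every $J$,
$$\prod_{j\le J}s_j(MM')\le\prod_{j\le J}s_j(M)s_j(M').$$

Set $L_a=4^aL$ and $S_a=(2\beta)^aS$. Starting from $\|\cdot\|_0=\|\cdot\|$, define inner product norms
$$\|u\|_{a+1}^2=\sum_{j\ge0}L_{a+1}^{-2j}\,\|A_{a+1}^ju\|_a^2,\qquad0\le a<d.$$
The series converge because the spectral radii are at most $L$. Also $\|u\|_a\le\|u\|_{a+1}$.

We show by induction that, in the norm $\|\cdot\|_a$, every $B\in\{A_1,\dots,A_d\}$ satisfies
$$s_1(B)\le e^\beta L,\qquad\prod_{j\le J}s_j(B)\le e^{S_a}L_a^J\quad\text{for all }J.\tag{14}$$
For $a=0$ this is (7). Assume it for some $a<d$.

*The two norms are comparable on a large subspace.* Write $A=A_{a+1}$ and $\|u\|_{a+1}^2=\langle u,Pu\rangle_a$. Then $P\succeq I$ and
$$P-I=L_{a+1}^{-2}A^*PA,$$
where adjoints refer to $\langle\cdot,\cdot\rangle_a$. Let $p_1\ge\dots\ge p_J$ be the eigenvalues of $P$ that exceed $2$. Horn's inequality and (14) give
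$$2^{-J}\le\prod_{j\le J}\frac{p_j-1}{p_j}\le L_{a+1}^{-2J}\prod_{j\le J}s_j(A)^2\le16^{-J}e^{2S_a}.$$
Since $8>e^2$, it follows that $J\le S_a$. So there is a subspace $U_a$ of codimension at most $S_a$ on which $\|u\|_{a+1}\le\sqrt2\,\|u\|_a$.

*The bounds pass to the new norm.* Since $B$ commutes with $A$,
$$\|A^jBu\|_a=\|BA^ju\|_a\le e^\beta L\|A^ju\|_a.$$
Summing the squares shows that the first bound in (14) holds in the new norm.

By the second bound in (14), at most $S_a$ singular values of $B$ in the old norm exceed $eL_a$. So $\|Bu\|_a\le eL_a\|u\|_a$ on a subspace $V$ of codimension at most $S_a$. If $u\in V$ and $Bu\in U_a$, then
$$\|Bu\|_{a+1}\le\sqrt2\,eL_a\|u\|_a\le L_{a+1}\|u\|_{a+1}.$$
These $u$ form a subspace of codimension at most $2S_a$. Thus at most $2S_a$ singular values of $B$ in the new norm exceed $L_{a+1}$, and each is at most $e^\beta L_{a+1}$. This proves (14) for $a+1$.

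Finally, let $U=U_0\cap\dots\cap U_{d-1}$. Its codimension is at most $\sum_{a<d}S_a\le2(2\beta)^{d-1}S$. For $u\in U$,
$$\sum_\alpha\Big(\prod_{a=1}^dL_a^{-2\alpha_a}\Big)\|A_1^{\alpha_1}\cdots A_d^{\alpha_d}u\|^2=\|u\|_d^2\le2^d\|u\|^2.$$
Keeping a single term gives (8). ∎

## Appendix C: Proof of Lemma 3

Let $p(\mathbf x)=\prod_if_\star(x_i)$ and
$$\Phi(\mathbf x)=\tfrac12|\mathbf x|^2+tG(\mathbf x)-t\sum_i\log F_\star(x_i).$$
Since $t\le1/(2r^2)$, (3) shows that $\Phi$ is strongly convex. Let $\Phi_\varepsilon$ be its convolution with a smooth, compactly supported mollifier of width $\varepsilon$. Then $\nabla\Phi_\varepsilon$ is a diffeomorphism, so
$$\int p(\nabla\Phi_\varepsilon)\det\nabla^2\Phi_\varepsilon\,d\mathbf x=1.$$

At a regular point, the Taylor remainder of $\Phi$ is $o(\varepsilon^2)$ on the support of the mollifier. Hence $\nabla\Phi_\varepsilon\to\nabla\Phi$ and $\nabla^2\Phi_\varepsilon\to\nabla^2\Phi$ there. Fatou's lemma gives
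$$\mathbb E\,Y\le1,\qquad Y=\frac{p(\nabla\Phi(\mathbf X))}{p(\mathbf X)}\det\nabla^2\Phi(\mathbf X).$$
By Markov's inequality, $\log Y\le\log(1/\delta)$ with probability at least $1-\delta$.

We now bound $Y$ from below when $\mathbf X$ is regular and all $X_i\in B_r$. Write $\psi=\psi_{\hat\mu}$. By Lemma 1 and (4),
$$\nabla\Phi=\big(X_i+t\nabla\psi(X_i)\big)_{i\le n},\qquad\nabla^2\Phi=H+t\Gamma,\qquad H=\operatorname{diag}\big(I+t\nabla^2\psi(X_i)\big)_{i\le n}.$$
By (3), the eigenvalues of $t\nabla^2\psi$ lie in $[-\frac12,\frac12]$. In particular $H^{-1}\succeq I/2$, so
$$\det(H+t\Gamma)=\det H\cdot\det\big(I+t\Gamma^{1/2}H^{-1}\Gamma^{1/2}\big)\ge\det H\cdot\det(I+t\Gamma/2).$$

Since $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$,
$$\log\det H\ge\sum_i\big(t\Delta\psi-t^2|\nabla^2\psi|^2\big)(X_i).$$
Convexity of $\log F_\star$ gives
$$\log f_\star(x+v)-\log f_\star(x)\ge v\cdot\nabla\log f_\star(x)-|v|^2/2.$$
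Apply this with $x=X_i$ and $v=t\nabla\psi(X_i)$. Combining the three bounds yields
$$\log Y\ge\log\det(I+t\Gamma/2)+\sum_i\big(t\mathcal L\psi-t^2Q_{\hat\mu}\big)(X_i),$$
which proves the lemma. ∎

## Appendix D: Proof of Lemma 4

We use two published results.

**(F1)** [18, Thm. 8.3]. Suppose a class of sets is indexed by $D$ real parameters, and membership of each point is decided by the sign of a polynomial of degree at most $5$ in those parameters. Then its VC dimension is at most a universal constant times $D$.

**(F2)** Let $\mathcal Z$ be a pointwise separable class of functions with VC-subgraph dimension at most $V\ge1$. Suppose $|z|\le H\le b$ and $\mathbb Ez^2\le\sigma^2\le b^2$ for all $z\in\mathcal Z$, and $\mathbb EH^2\le K^2\sigma^2$ with $K\ge e$. Then, with probability at least $1-e^{-y}$,
$$\sup_{z\in\mathcal Z}\Big|\sum_i\big(z(X_i)-\mathbb Ez\big)\Big|\le C\Big(\sigma\sqrt{n(V\log K+y)}+b(V\log K+y)\Big).$$
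This combines the covering bound [19, Thm. 2.6.7], the maximal inequality [20, Cor. 5.1] with envelope $\max(H,\sigma)$, and Talagrand's inequality in the form of [21].

For $\mu\in\mathcal P_r$, put $u_\mu=F_\mu-F_\star$ and $W_\mu=F_\mu+F_\star$. For a smooth function $v$, define pointwise
$$[v]=|v|+|\nabla v|/\kappa+|\nabla^2v|/\kappa^2,\qquad\text{and set}\qquad w_\mu=[u_\mu]/W_\mu.$$
Since $|\nabla^jF_\mu|\le r^jF_\mu$, we have $w_\mu\le3$. Let $\chi$ be the indicator of $B_r$. Expectations of functions are taken under $f_\star$.

**Step 1: derivatives are controlled by $\tau_\mu$.** We claim that
$$\mathbb E[w_\mu^2\chi]\le C\big(\tau_\mu+e^{-r^2}\big)^2.\tag{15}$$
Drop the subscript $\mu$. Let $\epsilon=\tau+e^{-r^2}$ and $\omega=\varphi/W$, so that $\int u^2\omega=\tau^2$. For a unit vector $\mathbf e$ and $z\in\mathbb C$, set
$$M(z)^2=\int_{B_r}|u(x+z\mathbf e)|^2\,\omega(x)\,dx.$$
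This is the squared norm of a holomorphic Hilbert-space-valued function, so $\log M$ is subharmonic.

On $B_{2r}$ we have $|\nabla\log\omega|\le3r$. Hence $M(z)\le\tau e^{3r|z|/2}$ for real $z$ with $|z|\le r$. For complex $z$ with $|z|=r$, we have $|u(x+z\mathbf e)|\le e^{r^2}W(x)$, so $M(z)\le\sqrt2\,e^{r^2}$. On the whole boundary of the upper half-disc of radius $r$, it follows that
$$M(z)\le\sqrt2\,\epsilon\,e^{2r|z|}.$$

Write $z=\rho e^{\mathrm i\vartheta}$ with $0\le\vartheta\le\pi$, and consider the harmonic function
$$\begin{aligned}\Psi(z)&=\operatorname{Re}z+2\operatorname{Im}z+\tfrac2\pi\operatorname{Im}\big(z\log(r/z)\big)\\&=\rho\Big[\big(1-\tfrac{2\vartheta}\pi\big)\cos\vartheta+\big(2+\tfrac2\pi\log\tfrac r\rho\big)\sin\vartheta\Big].\end{aligned}$$
It is continuous on the closed half-disc and equals $|z|$ on the diameter. On the arc it is at least $|z|$. Indeed, for $\vartheta\le\pi/2$, the inequality $2\vartheta/\pi\le\sin\vartheta$ shows that the bracket is at least $\cos\vartheta+\sin\vartheta\ge1$. The other half follows by symmetry.

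The maximum principle now gives $M\le\sqrt2\,\epsilon\,e^{2r\Psi}$ on the half-disc. At $\rho=1/\kappa$,
$$2r\Psi\le\frac{2\,(3+\log(r\kappa))}{\log r}\le11.$$
Since $M(\bar z)=M(z)$, we get $M\le C\epsilon$ on the circle $|z|=1/\kappa$. Cauchy's formula then yields
$$\int_{B_r}(\partial_{\mathbf e}^ju)^2\,\omega\le C\kappa^{2j}\epsilon^2,\qquad j=0,1,2.$$
Mixed second derivatives follow by polarization. Finally $f_\star/W^2\le\omega$, which proves (15).

**Step 2: the size and mean of $Z_\mu$.** For $j=1,2$, let $R_\mu=\nabla^jF_\mu/F_\mu$. Then $|R_\mu|\le r^j$ and
$$W_\mu\,(R_\mu-R_{\mu_\star})=2\nabla^ju_\mu-(R_\mu+R_{\mu_\star})\,u_\mu.$$
Hence $|R_\mu-R_{\mu_\star}|\le2\kappa^jw_\mu$. Since $\Sigma_\mu=\nabla^2F_\mu/F_\mu-m_\mu m_\mu^\top$, we obtain
$$|\nabla\psi_\mu|\le2\kappa w_\mu,\qquad|\nabla^2\psi_\mu|\le6\kappa^2w_\mu.$$
On $B_r$ we have $|\nabla\log f_\star|\le2r$. For $t\le c/\kappa^2$, it follows that on $B_r$,
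$$|g_\mu|\le w_\mu,\qquad t|\mathcal L\psi_\mu|\le10\sqrt d\,c\,w_\mu,\qquad t^2Q_\mu\le40c^2w_\mu^2.$$

Writing $2f_\star=(f_\mu+f_\star)-(f_\mu-f_\star)$ shows that $\mathbb Eg_\mu=-\tau_\mu^2/2$. Also
$$\mathbb E\,\mathcal L\psi_\mu=\int\operatorname{div}(f_\star\nabla\psi_\mu)=0.$$
By (3), $|g_\mu|+t|\mathcal L\psi_\mu|\le3+|x|/r$ everywhere. Cauchy–Schwarz and $\mathbb P(|X_1|>r)\le n^{-2}$ show that restricting these two terms to $B_r$ changes their mean by at most $C/n$.

Using (15) for the term $t^2Q_\mu$, we can now fix $c$ so small, depending only on $d$, that
$$|Z_\mu|\chi\le2w_\mu\chi,\qquad\mathbb E[Z_\mu\chi]\le-\tau_\mu^2/4+C/n.\tag{16}$$

**Step 3: a finite-dimensional approximation.** Define $\tilde F_\mu$ by replacing $e^{\theta\cdot x}$ in $F_\mu$ with its Taylor polynomial of degree $q=\lceil8r^2\rceil$. This is a polynomial in $x$ with $D=\binom{q+d}d\le Cr^{2d}$ coefficients.

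For $|\theta\cdot x|\le r^2$, the relative error in the exponential and in its first two derivatives is at most
$$e^{r^2}\sum_{l\ge q-1}\frac{r^{2l}}{l!}\le e^{(e+1)r^2-q+1}\le e^{-4r^2}.$$
Thus, on $B_r$,
$$|\nabla^j(\tilde F_\mu-F_\mu)|\le e^{-4r^2}r^jF_\mu,\qquad j=0,1,2.\tag{17}$$

Define $\tilde Z_\mu$ on $B_r$ by the formula for $Z_\mu$, with $\tilde F_\mu$ in place of $F_\mu$ and $F_\star$ unchanged. Set it to zero outside $B_r$. By (17) and $tr^2\le1$,
$$|\tilde Z_\mu-Z_\mu\chi|\le Ce^{-4r^2}\le C/n.\tag{18}$$

For fixed $x\in B_r$, the value $\tilde Z_\mu(x)$ is a ratio of polynomials of degree at most $5$ in the $D$ coefficients. Its denominator $\tilde F_\mu^4(\tilde F_\mu+F_\star)$ is positive. By (F1), the class $\{\tilde Z_\mu\}$ has VC-subgraph dimension at most $CD$. It is pointwise separable because it depends continuously on the coefficients.

**Step 4: local envelopes.** Fix $\varepsilon\in[n^{-1/2},2]$ and consider the measures with $\tau_\mu\le\varepsilon$. By (15), (16) and (18), they satisfy $|\tilde Z_\mu|\le C$ and $\mathbb E\tilde Z_\mu^2\le C\varepsilon^2$.

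The corresponding polynomials $\tilde F_\mu-\tilde F_{\mu_\star}$ form a bounded set whose span has dimension $D'\le D$. Choose $D'$ of them, indexed by $\mu_1,\dots,\mu_{D'}$, whose absolute determinant in a basis of the span is at least half the supremum. By Cramer's rule, every polynomial in the set is a combination of these with coefficients in $[-2,2]$.

On $B_r$ we have $F_\mu/F_\star\le e^{2r^2}$ for every $\mu\in\mathcal P_r$. Together with (17), this gives
$$\frac{[u_\mu]}{F_\star}\le2\sum_{j\le D'}\frac{[u_{\mu_j}]}{F_\star}+CDe^{-2r^2}\qquad\text{on }B_r.$$
Since $F_\star\le W_\mu\le2F_\star+[u_\mu]$ and $w_\mu\le3$, the function $w_\mu$ is within a factor $3$ of $\min\{1,[u_\mu]/F_\star\}$. Subadditivity of $\min\{1,\cdot\}$ therefore gives
$$w_\mu\le18\sum_{j\le D'}w_{\mu_j}+CD/n\qquad\text{on }B_r.$$
By (15), (16) and (18), the class $\{\tilde Z_\mu:\tau_\mu\le\varepsilon\}$ has an envelope $H\le C$ with $(\mathbb EH^2)^{1/2}\le CD\varepsilon$.

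**Step 5: concentration.** Apply (F2) at each scale $\varepsilon_j^2=2^j/n$, for $0\le j\le\lceil\log_2(2n)\rceil$. Take $\sigma=C\varepsilon_j$, $b=C$, $V\le CD$, $K\le CD$ and $y=\log(4n/\delta)$. Then $V\log K+y\le CN$.

There are at most $4n$ scales. So, with probability at least $1-2\delta$, all $X_i\in B_r$ and, for every $j$,
$$\sup_{\tau_\mu\le\varepsilon_j}\Big|\sum_i\big(\tilde Z_\mu(X_i)-\mathbb E\tilde Z_\mu\big)\Big|\le C\big(\varepsilon_j\sqrt{nN}+N\big).$$

Given $\mu$, take the least $j$ with $\tau_\mu\le\varepsilon_j$, so that $\varepsilon_j^2\le2\tau_\mu^2+1/n$. By (16) and (18),
$$\sum_iZ_\mu(X_i)\le-\frac{n\tau_\mu^2}4+C\big(\tau_\mu\sqrt{nN}+N\big)\le CN-\frac{n\tau_\mu^2}8.$$
This proves the lemma. ∎
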